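# On asymptotic Lagrangian duality without minorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Burachik shows that the optimal dual values of a sequence of Lagrangians converge to the optimal primal value. It assumes that the sequence is minorized by its pointwise limit inferior. We show that, once the Lagrangians are averaged, minorization can be abandoned on a compact set where they are lower semicontinuous and uniformly bounded below. Beyond the usual hypothesis for weak duality, the limit then needs only a zero duality gap. For arbitrary sequences suitable weights exist, but no fixed weights serve all sequences. For one-parameter families definable in an o-minimal structure, we compute the exact worst-case asymptotic gap of every averaging scheme. For semialgebraic families, doubly logarithmic means always close the gap, whereas Cesàro and logarithmic means can fail. We conclude with an application to equality constrained problems.

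**Contents**

1. Introduction
2. Basic facts, definitions and assumptions
3. Definable Lagrangians
4. Equality constrained problems
5. Conclusions

## 1 Introduction

Let $X$ be a metric space, $X_0\subset X$ a closed set, and $f_0:X\to\mathbb R_\infty:=\mathbb R\cup\{\infty\}$. We study the problem (P):
$$\text{minimize } f_0(x)\ \text{ subject to } x\in X_0,$$
whose optimal value $M_P$ is assumed finite. A Lagrangian $L$ on $X\times\Lambda$ gives rise to the dual value $M_D=\sup_\lambda\inf_xL(x,\lambda)$. Conditions for $M_D=M_P$ without convexity are given by Rubinov et al. [17], Burachik and Rubinov [5], and Dolgopolik [8].

Smoothing a Lagrangian, or updating it during a computation, produces a sequence $\{L_k\}$ with dual values $M_{D_k}$. Huang et al. [12], Burachik and Yang [6], and Burachik et al. [4] study the limit of such values. Burachik [3] aims to place the hypotheses on the single function $L:=\liminf_kL_k$. The main result of that paper [3, Corollary 17(ii)] gives
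$$\lim_kM_{D_k}=M_D=M_P .$$
It assumes that $f_0$ is lower semicontinuous (lsc), that the condition $H_0$ of Definition 2 below holds, and that for some $\Lambda_0\subset\Lambda$:

- $L$ satisfies a penalization condition $H_1$, a compactness condition $H_2$, and the inequality $f_0\leqslant L$, called $H_3$;
- $\Lambda_0$ is directed for $L$;
- for all large $k$,
$$L(x,\lambda)\leqslant L_k(x,\lambda)\quad\text{for all }x\in X,\ \lambda\in\Lambda_0. \tag{1}$$

The minorization (1) is still a uniform requirement on the whole sequence. Other stability results for nonconvex dual problems use epi-convergence or lopsided convergence together with tightness; see Deride and Royset [7] and Royset and Wets [16]. All these hypotheses exclude a narrow well in the graph of $L_k(\cdot,\lambda)$ that moves with $k$ and is invisible in the pointwise limit. Such a well can destroy the conclusion, so (1) cannot simply be deleted (Example 11).

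We allow these wells, and replace $L_k$ by a convex combination of members of the sequence. This keeps the dual variables, as well as any concavity in $\lambda$ or smoothness in $x$. We retain $H_0$. We replace $H_1$–$H_3$ and directedness by a zero duality gap for $L$, and we ask for an approximate form of (1) only outside a compact *exceptional set*. On that set the Lagrangians must be lsc and uniformly bounded below. Under these assumptions we prove the following.

1. Some averaging scheme gives strong duality. If the exceptional sets are finite then every scheme does, which contains Burachik's theorem (Theorem 8). In general no scheme works for all sequences (Proposition 12).

2. Suppose that the Lagrangians form a definable one-parameter family, with exceptional sets of dimension at most $d$ and wells of depth at most $\Delta$. Then the worst-case asymptotic gap of a scheme $\mu$ is exactly $\Delta\kappa_d(\mu)$, where $\kappa_d$ is an explicit concentration index. This is our main result (Theorem 16).

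3. For semialgebraic families $\{L_t\}$ sampled at $t=1/j$, weights proportional to $1/(j\log j)$ always give strong duality. Equal weights and weights proportional to $1/j$ can fail (Corollary 19).

4. For a sequence drawn in any manner from a definable family with several parameters, arithmetic means along a subsequence work. With $d$ and $\Delta$ as above, $N$ terms leave an asymptotic gap of at most $d\Delta/N$, which is sharp for $N\geqslant d$ (Theorem 21).

The existence statement in item 1 is an application of Pták's combinatorial lemma [15]. Item 4 rests on Matoušek's $(p,q)$-theorem [13] and the counting bound of Aschenbrenner et al. [2]; Andújar Guerrero [1] uses these tools to study transversals of definable families of closed sets. Items 2 and 3 rest on a covering lemma (Lemma 14). To our knowledge, that lemma and the resulting duality theorems are new.

Section 2 introduces the assumptions and treats arbitrary families. Section 3 treats definable ones. Section 4 considers $m$ equality constraints and determines how many augmenting functions must be averaged. Section 5 concludes.

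## 2 Basic facts, definitions and assumptions

### 2.1 Averaged Lagrangians and weak duality

To treat sequences and one-parameter families together, let $I$ be either $\{1/j:j\in\mathbb N\}$ or $(0,1]$. Let $\Lambda$ be a nonempty set, and let $L_t:X\times\Lambda\to\mathbb R_\infty$ for $t\in I$. Put
$$L(x,\lambda):=\liminf_{t\to0}L_t(x,\lambda),\qquad q(\lambda):=\inf_{x\in X}L(x,\lambda),\qquad M_D:=\sup_{\lambda\in\Lambda}q(\lambda).$$

**Definition 1.** A *scheme* is a sequence $\mu=\{\mu_k\}$ of finitely supported probability measures on $I$ such that $s_k:=\max\operatorname{supp}\mu_k\to0$. It defines
$$\bar L_k:=\sum_{t\in\operatorname{supp}\mu_k}\mu_k(\{t\})L_t,\qquad \bar q_k(\lambda):=\inf_{x\in X}\bar L_k(x,\lambda),\qquad \bar M_k:=\sup_{\lambda\in\Lambda}\bar q_k(\lambda).$$
The scheme *gives strong duality* if $\bar M_k\to M_P$.

The unit masses at $1/k$ form a scheme, for which $\bar M_k$ is the value $M_{D_k}$ of the introduction.

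**Definition 2.** $H_0$ holds if there are $r_t\geqslant0$, tending to $0$ with $t$, such that for all small $t$,
$$L_t(x,\lambda)\leqslant f_0(x)+r_t\quad\text{for all }x\in X_0,\ \lambda\in\Lambda.$$

**Lemma 3.** *If $H_0$ holds, then $M_D\leqslant M_P$, and $\limsup_k\bar M_k\leqslant M_P$ for every scheme.*

**Proof:** On $X_0\times\Lambda$ we have $L\leqslant f_0$ and, for large $k$, $\bar L_k\leqslant f_0+\sup_{t\leqslant s_k}r_t$. Take the infimum over $X_0$ and then the supremum over $\Lambda$. ♠

**Remark 4.** It is not enough to assume $L\leqslant f_0$ on $X_0\times\Lambda$, as is done in [3, Corollary 17(i)]. Let $X=X_0$ be one point, $f_0=0$ and $\Lambda=\Lambda_0=\mathbb N$. Let $L_k(x,\lambda)$ equal $1$ if $\lambda=k$ and $0$ otherwise. The hypotheses of that statement hold, but $M_{D_k}=1$ for all $k$ and $M_P=0$.

### 2.2 Assumptions for asymptotic duality

**Definition 5.** Let $\Lambda_0\subset\Lambda$.

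**(i)** $H_Z$ holds if $\sup_{\lambda\in\Lambda_0}q(\lambda)=M_P$.

**(ii)** $H_K$ holds if for every $\lambda\in\Lambda_0$ and every real $\alpha<q(\lambda)$ there are a compact, possibly empty, set $K\subset X$ and numbers $\Delta\geqslant0$ and $\tau_0\in(0,1]$ such that for all $t\in I\cap(0,\tau_0)$:

- $L_t(\cdot,\lambda)\geqslant\alpha$ on $X\setminus K$;
- the restriction of $L_t(\cdot,\lambda)$ to $K$ is lsc and bounded below by $\alpha-\Delta$.

We call $K$ the *exceptional set* and $\Delta$ the *depth*.

For $\Lambda_0=\Lambda$, condition $H_Z$ is the equality $M_D=M_P$, which is part of the conclusion we seek. Condition $H_K$ is automatic if $X$ is compact and, for each $\lambda\in\Lambda_0$, the functions $L_t(\cdot,\lambda)$ are lsc and bounded below uniformly in $t$.

**Remark 6.** The hypotheses of [3, Corollary 17(ii)] imply $H_Z$, and they imply $H_K$ with $K=\emptyset$. Indeed, let $\alpha<M_P$. By [3, Lemma 13] there are $r>0$ and $\lambda_0\in\Lambda_0$ such that $L(x,\lambda_0)>\alpha$ whenever $\operatorname{dist}(x,X_0)<r$. Condition $H_1$ provides $\lambda_1\in\Lambda_0$ with $L(x,\lambda_1)>\alpha$ for all other $x$. Directedness provides $\lambda_2\in\Lambda_0$ with $L(\cdot,\lambda_2)\geqslant\max\{L(\cdot,\lambda_0),L(\cdot,\lambda_1)\}$, so $q(\lambda_2)\geqslant\alpha$. Lemma 3 now gives $H_Z$. Finally, (1) gives $L_k(\cdot,\lambda)\geqslant q(\lambda)$ on $X$ for large $k$.

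More generally, $K=\emptyset$ is admissible whenever $\inf_xL_t(x,\lambda)\to q(\lambda)$ on $\Lambda_0$.

Given $\lambda,\alpha,K,\Delta,\tau_0$ as in $H_K$, define for $x\in K$ and $t\in I\cap(0,\tau_0)$
$$T_x:=\{t\in I\cap(0,\tau_0):L_t(x,\lambda)\leqslant\alpha\},\qquad B_t:=\{x\in K:t\in T_x\}.$$

**Lemma 7.** *Each $B_t$ is compact, and each $T_x$ is bounded away from $0$. If $s_k<\tau_0$, then*
$$\bar M_k\geqslant\bar q_k(\lambda)\geqslant\alpha-\Delta\sup_{x\in K}\mu_k(T_x), \tag{2}$$
*where the supremum is $0$ if $K=\emptyset$.*

**Proof:** The first claim follows from lower semicontinuity, and the second from $L(x,\lambda)\geqslant q(\lambda)>\alpha$. For $x\notin K$, every Lagrangian in the average is at least $\alpha$. For $x\in K$, those with $t\notin T_x$ are at least $\alpha$, and the others are at least $\alpha-\Delta$. ♠

### 2.3 Strong duality for arbitrary families

**Theorem 8.** *Assume $H_0$, $H_Z$ and $H_K$. Then $M_D=M_P$, and the following hold.*

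*(i) If the exceptional sets can be chosen finite, then every scheme gives strong duality.*

*(ii) In all cases, some scheme gives strong duality.*

**Proof:** Lemma 3 and $H_Z$ give $M_D=M_P$, and reduce both statements to $\liminf_k\bar M_k\geqslant M_P$. By $H_Z$, for each $\alpha<M_P$ there is $\lambda\in\Lambda_0$ with $q(\lambda)>\alpha$, to which $H_K$ applies.

(i) If $K$ is finite, then $\bigcup_{x\in K}T_x$ is bounded away from $0$. By (2), $\bar M_k\geqslant\alpha$ for large $k$.

(ii) Fix $k$ and take $\alpha=M_P-1/k$. We may assume $\tau_0\leqslant1/k$. Choose a strictly decreasing sequence $t_j\to0$ in $I\cap(0,\tau_0)$. If $K=\emptyset$, let $\mu_k$ be the unit mass at $t_1$. Otherwise we follow a standard proof of Pták's lemma [15].

Let $\mathcal F\subset\{0,1\}^{\mathbb N}$ consist of the sets $A\subset\mathbb N$ with $K\cap\bigcap_{j\in A}B_{t_j}\neq\emptyset$. By Lemma 7, every member of $\mathcal F$ is finite. If $A$ lies in the closure of $\mathcal F$, then all its finite subsets belong to $\mathcal F$, so $A\in\mathcal F$ by compactness of the sets $B_{t_j}$. Thus $\mathcal F$ is compact.

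The coordinate functions $e_j:\mathcal F\to\{0,1\}$ are continuous and tend to $0$ pointwise. By dominated convergence they tend to $0$ weakly in $C(\mathcal F)$. Mazur's theorem gives a finite convex combination with $\sum_ja_je_j\leqslant1/(k(1+\Delta))$ on $\mathcal F$.

Put $\mu_k(\{t_j\}):=a_j$. For $x\in K$ the set $\{j:t_j\in T_x\}$ belongs to $\mathcal F$, so $\Delta\mu_k(T_x)\leqslant1/k$. In both cases $s_k\leqslant1/k$, and (2) gives $\bar M_k\geqslant M_P-2/k$. ♠

By Remark 6, part (i) contains [3, Corollary 17(ii)].

**Remark 9.** None of the three requirements in $H_K$ can be omitted. In each example below $X_0=\{0\}$, $f_0=0$, $\Lambda$ is a singleton and $L=0$, but $\bar M_k\leqslant-1$ for every scheme.

- *Compactness.* Take $X=[0,\infty)$ and $L_t(x)=-\min\{1,tx\}$.
- *Semicontinuity.* Take $X=[0,1]$, with $L_t=-1$ on $(0,t)$ and $L_t=0$ elsewhere.
- *Finite depth.* Take $X=[0,1]$ and $I=\{1/j\}$. Let $L_{1/j}$ be continuous, vanish outside $(1/(j+1),1/j)$, and have minimum $-2^j$. For each $k$, some $j$ has $\mu_k(\{1/j\})\geqslant2^{-j}$.

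The weights in Theorem 8(ii) depend on the family. To decide which weights can be fixed in advance, we measure how concentrated they are.

**Definition 10.** A *gauge* is a continuous, strictly increasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(b)\leqslant b$. A *$\varphi$-window* is an interval $[\varphi(b),b]$ with $0<b\leqslant1$. For a probability measure $\nu$ on $I$, let $Q_d(\nu,\varphi)$ be the supremum of the $\nu$-measures of unions of $d$ such windows. In particular $Q_0=0$.

Minima and compositions of gauges are gauges.

**Example 11.** Fix $d\geqslant1$, $\Delta>0$ and a gauge $\varphi$. For $y\in[0,1]$ put
$$J_t:=\{z\in[0,1]:\varphi(z)\leqslant t\leqslant z\},\qquad w_t(y):=\max\{0,\,1-2\operatorname{dist}(y,J_t)/t\}.$$
The set $J_t$ is a compact interval with left endpoint $t$, and its right endpoint tends to $0$ with $t$. Hence for each $y$, including $y=0$, we have $w_t(y)=0$ for all small $t$.

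Let $C=[0,1]^d$, $x^*=(2,\dots,2)$, $X=C\cup\{x^*\}$ and $X_0=\{x^*\}$. Let $f_0(x^*)=0$ and $f_0=-\Delta$ on $C$. With $\Lambda=\Lambda_0=[0,\Delta]$, define
$$L_t(x^*,\lambda):=0,\qquad L_t(x,\lambda):=-\Delta+\lambda\Big(1-\max_iw_t(x_i)\Big)\quad(x\in C).$$
These functions are continuous, affine in $\lambda$, and bounded below by $f_0$. Their pointwise limit equals $\lambda-\Delta$ on $C$. It is nondecreasing in $\lambda$, and $L(\cdot,\Delta)=0=M_P$. So every hypothesis of [3, Corollary 17(ii)] other than (1) holds. Conditions $H_Z$ and $H_K$ also hold, with $K=C$ and depth $\Delta$.

Given $b_1,\dots,b_d\in(0,1]$, let $U=\bigcup_i[\varphi(b_i),b_i]$ and $x=(b_1,\dots,b_d)$. Then $\max_iw_t(x_i)=1$ for $t\in U$, so $\bar L_k(x,\lambda)\leqslant-\Delta\mu_k(U)$ for all $\lambda$. Therefore every scheme satisfies
$$M_P-\bar M_k\geqslant\Delta\,Q_d(\mu_k,\varphi). \tag{3}$$
In particular, without averaging the gap is at least $\Delta$ for every $k$.

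**Proposition 12.** *For every scheme there is a family of continuous Lagrangians on a compact subset of $\mathbb R$ that satisfies $H_0$, $H_Z$ and $H_K$, and has $\bar M_k\leqslant M_P-1$ for all $k$.*

**Proof:** Let $a_k=\min\operatorname{supp}\mu_k$. For $b>0$ put $\varphi_0(b)=\min(\{b\}\cup\{a_k:s_k\geqslant b\})$. This is a minimum over a finite set, and $\varphi_0$ is positive and nondecreasing. Hence $\varphi(b)=\int_0^b\varphi_0$ is a gauge with $\varphi(s_k)\leqslant\varphi_0(s_k)\leqslant a_k$. Thus $Q_1(\mu_k,\varphi)=1$. Apply (3) with $d=\Delta=1$. ♠

## 3 Definable Lagrangians

Fix an o-minimal structure on the real field; *definable* means definable in it, with parameters. The semialgebraic sets are the basic example. Larger structures contain the globally subanalytic sets and the exponential function [11]. An $\mathbb R_\infty$-valued function is definable if its epigraph is.

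We use the monotonicity theorem, cell decomposition and the basic theory of dimension [9, Chapters 3 and 4]. In particular, definable maps do not raise dimension, and a definable set with finite fibres over a set of dimension $d$ has dimension at most $d$.

We also use the following observation. *If $\gamma>0$ is definable on some interval $(0,\tau)$, then some definable gauge satisfies $\varphi(b)<\gamma(b)$ for all small $b>0$.* Indeed, $\frac12\min\{\gamma(b),b\}$ is positive and tends to $0$. It is therefore continuous and strictly increasing on some $(0,\tau']$, and we extend it to $[\tau',1]$ with slope one.

### 3.1 A covering lemma

For a gauge $\varphi$ and $\tau\in(0,1]$, let
$$\Gamma_\ell(\varphi,\tau):=\{y\in(0,\tau]^\ell:\ y_{i+1}\leqslant\varphi(y_i)\text{ for }1\leqslant i<\ell\}.$$

**Lemma 13.** *If $Z\subset\mathbb R^\ell$ is definable and $\dim Z<\ell$, then $Z\cap\Gamma_\ell(\varphi,\tau)=\emptyset$ for some definable gauge $\varphi$ and some $\tau\in(0,1]$.*

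**Proof:** We use induction on $\ell$. For $\ell=1$ the set $Z$ is finite and the claim is clear.

Let $\ell>1$, and write $Z_y\subset\mathbb R$ for the fibre over $y\in\mathbb R^{\ell-1}$. The set $Z'$ of points with infinite fibre has dimension less than $\ell-1$. Put $g=1$ on $Z'$, and
$$g(y)=\min\big(\{1\}\cup(Z_y\cap(0,\infty))\big)\quad\text{for }y\notin Z'.$$
The function $g$ is positive and definable. It is therefore continuous at every point outside a definable set $Z''$ of dimension less than $\ell-1$. By induction, $Z'\cup Z''$ misses some $\Gamma=\Gamma_{\ell-1}(\varphi_1,\tau_1)$ with $\varphi_1$ definable.

For $s>0$ the set $\{y\in\Gamma:y_{\ell-1}\geqslant s\}$ is compact, since all coordinates of its points lie in $[s,\tau_1]$. Hence
$$\gamma(s):=\min\big(\{1\}\cup\{g(y):y\in\Gamma,\ y_{\ell-1}\geqslant s\}\big)$$
is positive and definable. Choose a definable gauge $\varphi\leqslant\varphi_1$ and $\tau\leqslant\tau_1$ with $\varphi<\gamma$ on $(0,\tau]$. If $(y,s)\in\Gamma_\ell(\varphi,\tau)$, then $y\in\Gamma$ and
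$$0<s\leqslant\varphi(y_{\ell-1})<\gamma(y_{\ell-1})\leqslant g(y).$$
So $s\notin Z_y$. ♠

The next lemma says that a point of a $d$-dimensional set can lie in a well at no more than $d$ separate scales of the parameter.

**Lemma 14.** *Let $K\subset\mathbb R^n$ be definable with $\dim K\leqslant d$, and let $T\subset K\times(0,\tau_0)$ be definable, with fibres $T_x$ and $\tau_0\leqslant1$. Assume that*
$$\text{for each }b\in(0,\tau_0)\text{ there is }a\in(0,b)\text{ such that no }T_x\text{ contains }[a,b]. \tag{4}$$
*Then there are a definable gauge $\varphi$ and $\tau>0$ such that, for every $x\in K$, the set $T_x\cap(0,\tau]$ is covered by at most $d$ $\varphi$-windows.*

*Condition (4) holds if each $B_t=\{x:t\in T_x\}$ is compact and each $T_x$ is bounded away from $0$.*

**Proof:** For the last statement, the compact sets $\bigcap_{t\in[a,b]}B_t$ decrease to the empty set as $a\downarrow0$, so one of them is empty.

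*Step 1.* Let $\gamma(b)$ be the supremum of the numbers $a$ admissible in (4). This is a positive definable function, and every $a\in(0,\gamma(b))$ is admissible. Choose a definable gauge $\psi$ and $\tau_1<\tau_0$ with $\psi<\gamma$ on $(0,\tau_1]$. Then $\psi(b)<b$ on this interval.

Let $E_x$ be the boundary of $T_x$ in $\mathbb R$, which is finite by o-minimality. If $b\in T_x$ and $b\leqslant\tau_1$, then $[\psi(b),b]$ meets both $T_x$ and its complement. It therefore meets $E_x$.

*Step 2.* The definable set $\{(x,u_0,\dots,u_d):x\in K,\ u_0,\dots,u_d\in E_x\}$ has finite fibres over $K$. Its projection $Z\subset\mathbb R^{d+1}$ thus has dimension at most $d$. By Lemma 13, $Z$ misses some $\Gamma_{d+1}(\chi,\tau_2)$ with $\chi$ definable.

Put $\rho=\chi\circ\psi$ and $\tau=\min\{\tau_1,\tau_2\}$. We claim that no $T_x\cap(0,\tau]$ contains points $b_0,\dots,b_d$ with $b_{i+1}\leqslant\rho(b_i)$ for all $i<d$. Otherwise, Step 1 gives $u_i\in E_x\cap[\psi(b_i),b_i]$, and
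$$u_{i+1}\leqslant b_{i+1}\leqslant\chi(\psi(b_i))\leqslant\chi(u_i).$$
Then $(u_0,\dots,u_d)\in Z\cap\Gamma_{d+1}(\chi,\tau_2)$, a contradiction.

*Step 3.* Let $A_0=T_x\cap(0,\tau]$. While $A_i$ is nonempty, put $c_i=\sup A_i$. Since $\rho(c_i)<c_i$, we can pick $b_i\in A_i$ with $b_i\geqslant\rho(c_i)$. Set $A_{i+1}=A_i\cap(0,\rho(b_i)]$. Then
$$A_i\setminus A_{i+1}\subset[\rho(\rho(c_i)),c_i].$$
By Step 2, $A_i$ is empty for some $i\leqslant d$. So the gauge $\varphi=\rho\circ\rho$ has the required property. ♠

### 3.2 The exact worst-case gap

**Definition 15.** Let $I=(0,1]$.

**(i)** $H_K$ holds *definably* if each exceptional set $K$ can be chosen, up to homeomorphism, as a definable subset of some $\mathbb R^n$, with $(x,t)\mapsto L_t(x,\lambda)$ definable on $K\times(0,\tau_0)$. It holds with *type $(d,\Delta)$* if, in addition, all these sets have dimension at most $d$ and all depths are at most $\Delta$.

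**(ii)** The *concentration index* of a scheme is
$$\kappa_d(\mu):=\sup_{\varphi\text{ a definable gauge}}\ \limsup_{k\to\infty}Q_d(\mu_k,\varphi).$$
The scheme is *diffuse* if $\kappa_1(\mu)=0$.

Since $\kappa_d\leqslant d\kappa_1$, a diffuse scheme has $\kappa_d=0$ for all $d$. Nothing is required to be definable outside the exceptional sets, or in the variable $\lambda$.

**Theorem 16.** *Assume $H_0$ and $H_Z$, and that $H_K$ holds definably.*

*(i) Every diffuse scheme satisfies $\lim_k\bar M_k=M_D=M_P$.*

*(ii) If $H_K$ holds with type $(d,\Delta)$, then every scheme satisfies*
$$M_P-\Delta\kappa_d(\mu)\leqslant\liminf_k\bar M_k\leqslant\limsup_k\bar M_k\leqslant M_P .$$

*(iii) Fix a scheme $\mu$, an integer $d\geqslant1$ and $\Delta>0$. The supremum of $\limsup_k(M_P-\bar M_k)$, over all problems and families that satisfy these assumptions with type $(d,\Delta)$, equals $\Delta\kappa_d(\mu)$. In particular, $\mu$ gives strong duality for all of them if and only if it is diffuse.*

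**Proof:** Let $\alpha<M_P$, choose $\lambda\in\Lambda_0$ with $q(\lambda)>\alpha$, and take $K$, $\Delta$ and $\tau_0$ from $H_K$. Let $\dim K\leqslant d$. By Lemma 7, the sets $T_x$ satisfy the hypotheses of Lemma 14. We obtain a definable gauge $\varphi$ such that, for large $k$,
$$\sup_{x\in K}\mu_k(T_x)\leqslant Q_d(\mu_k,\varphi).$$
By (2),
$$\liminf_k\bar M_k\geqslant\alpha-\Delta\kappa_d(\mu).$$
In case (i) the last term vanishes, whatever $d$ and $\Delta$ are. In case (ii) we may take $d$ and $\Delta$ independent of $\alpha$. Letting $\alpha\uparrow M_P$ and using Lemma 3 and $H_Z$ proves both statements.

For (iii), the upper bound is (ii). If $\varphi$ is a definable gauge, then Example 11 is definable of type $(d,\Delta)$. Take the limit superior in (3), and then the supremum over $\varphi$. The last assertion follows from $\kappa_1\leqslant\kappa_d\leqslant d\kappa_1$. ♠

Without compactness or semicontinuity, diffuse schemes are still optimal at each multiplier, and their limit can be computed.

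**Proposition 17.** *Let $X\subset\mathbb R^n$ be definable and $\lambda\in\Lambda$. Assume that $(x,t)\mapsto L_t(x,\lambda)$ is definable and bounded below on $X\times(0,\tau_0)$, where $\tau_0\leqslant1$. Put*
$$q^\sharp(\lambda):=\inf_{0<b<\tau_0}\ \sup_{0<a<b}\ \inf_{x\in X}\ \sup_{t\in[a,b]}L_t(x,\lambda).$$
*Every scheme satisfies $\limsup_k\bar q_k(\lambda)\leqslant q^\sharp(\lambda)$. Every diffuse scheme satisfies $\bar q_k(\lambda)\to q^\sharp(\lambda)$.*

**Proof:** Fix $b$. For large $k$ the support of $\mu_k$ lies in $[a,b]$ for some $a\in(0,b)$, and an average is at most the supremum. This proves the first claim.

If $\alpha<q^\sharp(\lambda)$, then the sets $T_x=\{t<\tau_0:L_t(x,\lambda)\leqslant\alpha\}$ satisfy (4) with $K=X$. By Lemma 14, $\sup_x\mu_k(T_x)\to0$ for a diffuse scheme. The proof of (2) uses only the lower bound on $L_t$, so $\liminf_k\bar q_k(\lambda)\geqslant\alpha$. ♠

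### 3.3 Explicit schemes

A decreasing sequence $t_k\to0$ in $(0,1]$ is *lacunary* if, for each definable gauge $\varphi$, we have $t_{k+1}<\varphi(t_k)$ for all large $k$.

The structure is *polynomially bounded* if each definable gauge satisfies $\varphi(b)\geqslant b^p$ near $0$ for some integer $p$. This is so for the semialgebraic and the globally subanalytic sets [11], and in that case $t_k=2^{-k!}$ is lacunary. In the structure $\mathbb R_{\mathrm{an},\exp}$, every definable function of one variable is eventually bounded by an iterate of $\exp$ [10]. There a lacunary sequence is obtained by letting $1/t_{k+1}$ be the $k$-fold exponential of $1/t_k$.

**Lemma 18.** *Let $\{t_k\}$ be lacunary and $\varphi$ a definable gauge. For large $k$, each $\varphi$-window contains at most one of $t_k,t_{k+1},\dots$. Consequently, the uniform measures on $t_k,\dots,t_{k+N_k-1}$ form a diffuse scheme if $N_k\to\infty$. If $N_k=N$ is constant, then $\kappa_d=\min\{1,d/N\}$.*

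**Proof:** If $k\leqslant i<j$ and $t_i,t_j\in[\varphi(b),b]$, then $t_{i+1}\geqslant t_j\geqslant\varphi(b)\geqslant\varphi(t_i)$. This is impossible for large $k$. Hence $Q_d(\mu_k,\varphi)\leqslant\min\{1,d/N_k\}$ for large $k$, with equality for $\varphi(b)=b$. ♠

**Corollary 19.** *Let the structure be polynomially bounded.*

*(i) A scheme is diffuse if and only if $\sup_b\mu_k([b^2,b])\to0$.*

*(ii) The scheme with $\mu_k(\{1/j\})$ proportional to $1/(j\log j)$ for $\log k\leqslant j\leqslant k$ (and $k\geqslant3$) is diffuse. It therefore gives strong duality under the assumptions of Theorem 16.*

*(iii) Let $n_k\leqslant k$ and $n_k\to\infty$. Let $\mu_k(\{1/j\})$ be constant, or proportional to $1/j$, for $n_k\leqslant j\leqslant k$. Then strong duality fails for a semialgebraic family that satisfies the assumptions of Theorem 16.*

**Proof:** (i) Let $\varphi(b)\geqslant b^p$ near $0$, with $p\geqslant2$. A $\varphi$-window that meets $\operatorname{supp}\mu_k$ has $\varphi(b)\leqslant s_k$. For large $k$ this forces $b$ to be small, so the window lies in $[b^p,b]$. The latter is covered by $\lceil\log_2p\rceil$ intervals of the form $[c^2,c]$. This proves sufficiency. Necessity holds because $b\mapsto b^2$ is a definable gauge.

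(ii) The sum of $1/(j\log j)$ over $\log k\leqslant j\leqslant k$ is $(1+o(1))\log\log k$. Its part over any interval $[u,u^2]$ is at most $1+\log2$. Hence
$$\sup_b\mu_k([b^2,b])=O(1/\log\log k). \tag{5}$$

(iii) In both cases the indices $\sqrt k\leqslant j\leqslant k$ carry mass at least $\frac12-o(1)$. They correspond to the window $[b^2,b]$ with $b=k^{-1/2}$. Apply (3) with $d=1$ and $\varphi(b)=b^2$. ♠

In the compact case with an exact multiplier, the doubly logarithmic scheme also has the best possible order of convergence.

**Proposition 20.** *Let the structure be polynomially bounded, and let $X\subset\mathbb R^n$ be compact and definable. Suppose that $q(\lambda)=M_P$, and that $(x,t)\mapsto L_t(x,\lambda)$ is definable, bounded below and lsc in $x$. Then the scheme of Corollary 19(ii) satisfies*
$$\bar M_k\geqslant M_P-O(1/\log\log k).$$
*Conversely, for one semialgebraic family of this kind, every scheme with $\operatorname{supp}\mu_k\subset[1/k,1/2]$ for $k\geqslant3$ has $M_P-\bar M_k\geqslant1/\lceil\log_2\log_2k\rceil$.*

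**Proof:** The function $e(x,t)=\max\{0,M_P-L_t(x,\lambda)\}$ is definable and bounded by some $\Delta$. For each $x$ it tends to $0$ with $t$.

We use Miller's theorem on uniform asymptotics in polynomially bounded structures [14], see also [11]. It provides a finite set of real exponents such that, for each $x$, either $e(x,\cdot)$ vanishes near $0$, or $e(x,t)\sim c(x)t^r$ with $c(x)\neq0$ and $r$ in that set. The exponents that occur here are positive. Take a rational $\theta>0$ smaller than all of them.

The sets $T_x=\{t<1:L_t(x,\lambda)\leqslant M_P-t^\theta\}$ are then bounded away from $0$, and the corresponding sets $B_t$ are compact. Lemma 14 gives a definable gauge $\varphi$ such that, for large $k$,
$$\bar q_k(\lambda)\geqslant M_P-s_k^\theta-\Delta\,Q_n(\mu_k,\varphi).$$
Here $s_k\leqslant1/\log k$. The last term is $O(1/\log\log k)$, by (5) and the proof of Corollary 19(i).

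For the converse, $[1/k,1/2]$ is covered by $\lceil\log_2\log_2k\rceil$ windows $[b^2,b]$. Apply (3) with $d=\Delta=1$ and $\varphi(b)=b^2$. ♠

### 3.4 When several parameters are updated

Now let $I=\{1/j\}$. We say that $H_K$ holds with *bounded complexity* if each exceptional set $K$ can be chosen definable, and there are a definable $\Phi:K\times\mathbb R^s\to\mathbb R_\infty$ and points $z_j\in\mathbb R^s$ such that
$$L_{1/j}(\cdot,\lambda)=\Phi(\cdot,z_j)\quad\text{on }K\text{ for all large }j.$$
The sequence $\{z_j\}$ is arbitrary. Type $(d,\Delta)$ has the same meaning as before.

**Theorem 21.** *Assume $H_0$ and $H_Z$, and that $H_K$ holds with bounded complexity. Then there are indices $j_1<j_2<\cdots$ such that the means*
$$\bar L_k=\frac1{N_k}\sum_{i=k}^{k+N_k-1}L_{1/j_i}$$
*give strong duality whenever $N_k\to\infty$. If the type is $(d,\Delta)$ and $N_k=N$, then*
$$\liminf_k\bar M_k\geqslant M_P-d\Delta/N.$$
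*For $N\geqslant d\geqslant1$ this bound cannot be improved, whichever indices are chosen.*

**Proof:** Fix data $\lambda,\alpha,K$ as in $H_K$, with $\dim K\leqslant d$. We claim that every infinite $J\subset\mathbb N$ has an infinite subset $J'$ such that no point lies in $d+1$ of the sets $B_{1/j}$, $j\in J'$.

For $d=0$ this follows from Lemma 7, because $K$ is finite. Let $d\geqslant1$ and suppose that the claim fails. By Ramsey's theorem there is an infinite $J'$ such that any $d+1$ of the sets $B_{1/j}$, $j\in J'$, intersect. We use two known results.

- Any $N$ members of a definable family of subsets of $\mathbb R^d$ generate a Boolean algebra with $O(N^d)$ atoms [2, Theorem 1.1]. The same holds for subsets of $K$, since $K$ is a finite union of cells, each of which maps definably and injectively into $\mathbb R^d$.
- If this number of atoms is $o(N^{d+1})$ for a set system, then there is an integer $r$ such that every finite subfamily in which any $d+1$ members intersect can be pierced by $r$ points [13, Theorem 4].

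Hence the closed sets $\{(x_1,\dots,x_r)\in K^r:\text{some }x_i\in B_{1/j}\}$, $j\in J'$, have the finite intersection property. By compactness they have a common point. One of its coordinates lies in infinitely many sets $B_{1/j}$, which contradicts Lemma 7. The claim is proved.

Take $\alpha_\ell\uparrow M_P$ with $\alpha_\ell<M_P$, and $\lambda_\ell\in\Lambda_0$ with $q(\lambda_\ell)>\alpha_\ell$. Let $d_\ell$ and $\Delta_\ell$ bound the corresponding dimensions and depths. Apply the claim successively to obtain infinite sets $J_1\supset J_2\supset\cdots$, and choose increasing indices $j_i\in J_i$. For fixed $\ell$ and large $k$, inequality (2) gives
$$\bar M_k\geqslant\alpha_\ell-d_\ell\Delta_\ell/N_k.$$
Both conclusions follow, with the help of Lemma 3. Sharpness follows from (3) with $\varphi(b)=b$. ♠

## 4 Equality constrained problems

Let $h:X\to\mathbb R^m$, $X_0=h^{-1}(0)$, $I=(0,1]$ and $\Lambda=\mathbb R^m\times\mathbb R_+$. We take the augmented Lagrangians of [3, Definition 21], but let the augmenting function vary:
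$$L_t(x,(u,c)):=f_0(x)+F_t(u,h(x))+c\,\sigma_t(h(x)).$$
Here $F_t$ is real valued with $F_t(0,\cdot)=F_t(\cdot,0)=0$, and $\sigma_t:\mathbb R^m\to\mathbb R_+$ has $\sigma_t(0)=0$. Put
$$\beta:=\lim_{\delta\downarrow0}\ \inf\{f_0(x):\|h(x)\|<\delta\}\leqslant M_P .$$
The equality $\beta=M_P$ is lower semicontinuity of the perturbation function at $0$. For a fixed augmenting function it is the classical condition for a zero duality gap [8, 17].

Because $c$ is unbounded, a fixed number of terms now closes the gap. That number depends only on $m$, and $X$, $f_0$, $h$ and $F_t$ need not be definable.

**Theorem 22.** *Assume that $f_0$ is bounded below, and that*

*(a) $(y,t)\mapsto\sigma_t(y)$ is definable and lsc in $y$;*

*(b) for each $y\neq0$ there is $\tau_y>0$ such that $\sigma_t(y)>0$ for $t<\tau_y$;*

*(c) there is $R>0$ such that $\inf_{\|y\|\geqslant R}\sigma_t(y)>0$ for each small $t$.*

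*Let $\{t_k\}$ be lacunary, and let $\mu_k$ be uniform on the $m+1$ points $t_k,\dots,t_{k+m}$. Then*
$$\beta\leqslant\liminf_k\bar M_k\leqslant\limsup_k\bar M_k\leqslant M_P .$$
*If, in addition, all $\sigma_t$ and $F_t(u,\cdot)$ are continuous at $0$, then $\bar M_k\to\beta$. In that case strong duality holds if and only if $\beta=M_P$.*

**Proof:** Condition $H_0$ holds with $r_t=0$, which gives the upper bound.

Let $\alpha<\beta$, and choose $\delta\in(0,R)$ such that $f_0(x)>\alpha$ whenever $\|h(x)\|<\delta$. Put
$$K=\{y\in\mathbb R^m:\delta\leqslant\|y\|\leqslant R\},\qquad T_y=\{t<1:\sigma_t(y)=0\},$$
with the Euclidean norm. By (a) and (b), Lemma 14 applies with $d=m$. By Lemma 18, for large $k$ each $T_y$ with $y\in K$ contains at most $m$ of the points $t_k,\dots,t_{k+m}$.

The lsc function $\bar\sigma_k=\frac1{m+1}\sum_{i=k}^{k+m}\sigma_{t_i}$ is therefore positive on the compact set $K$. Together with (c), this gives $\varepsilon_k:=\inf_{\|y\|\geqslant\delta}\bar\sigma_k(y)>0$. Choose $c\geqslant0$ with $\inf_Xf_0+c\varepsilon_k\geqslant\alpha$. Then
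$$\bar L_k(x,(0,c))=f_0(x)+c\,\bar\sigma_k(h(x))\geqslant\alpha\quad\text{for all }x\in X.$$
So $\bar M_k\geqslant\alpha$ for large $k$, which proves the lower bound.

Under the continuity assumption, take points $x_i$ with $h(x_i)\to0$ and $f_0(x_i)\to\beta$. Then $\bar L_k(x_i,\lambda)\to\beta$ for each $k$ and $\lambda$, so $\bar M_k\leqslant\beta$. ♠

The number $m+1$ is optimal, even when the limit is the sharp augmented Lagrangian.

**Example 23.** Let $C=[1,2]^m$, $X=\{0\}\cup C\cup(-C)$ and $h(x)=x$. Let $f_0(0)=0$ and $f_0=-1$ elsewhere, so that $\beta=M_P=0$. Take $F_t(u,y)=\langle u,y\rangle$ and
$$g_t(y)=\operatorname{dist}(y,C)+t^{-1}\min_i|y_i-1-t|,\qquad\sigma_t(y)=\|y\|\min\{1,g_t(y),g_t(-y)\}.$$
The function $\sigma_t(y)$ is continuous and semialgebraic in $(y,t)$. For each $y$ we have $g_t(y)\geqslant1$ for small $t$, and hence $\sigma_t(y)=\|y\|$ for small $t$. Also $\sigma_t(y)=\|y\|$ for all $t$ when $\|y\|$ is large. So (a)–(c) hold.

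For any $t_1,\dots,t_m\in(0,1]$, the point $y=(1+t_1,\dots,1+t_m)$ lies in $C$, and $\sigma_{t_i}(\pm y)=0$ for all $i$. For each $u$, one of the numbers $\langle u,\pm y\rangle$ is nonpositive. Hence $\bar M_k\leqslant-1$ whenever $\mu_k$ has at most $m$ atoms.

## 5 Conclusions

Pointwise information about a limiting Lagrangian does not control the dual values of the original sequence. Under $H_0$, $H_Z$ and $H_K$, it does control the dual values of suitable averages, and Burachik's theorem is the case of empty exceptional sets. For definable one-parameter families, the weights that always succeed are exactly the diffuse ones, and the worst-case loss of any other scheme is given by its concentration index. These results concern optimal values. It remains to study primal-dual methods that solve the averaged subproblems only approximately.
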